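# A complexity dichotomy for concave cost lot-sizing on fixed supply networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimum concave cost flow over $T$ periods in a fixed supply network. Every facility can hold stock and shipments are instantaneous. Every facility lies on a route from an origin, which has no incoming link, to a demand facility, and an origin supplied only in the first period has unlimited storage. Otherwise the network, the locations of supply, demand and backlogging, and the placement of capacities are arbitrary. We give five conditions on the network under which the problem is solvable in time polynomial in $T$, and prove that it is NP-hard whenever one of them fails. For fixed-charge costs we obtain a second dichotomy, by applying the same conditions to a contraction of the network. In particular, the uncapacitated single-source problem on three facilities, a serial chain with one direct shipping link, is polynomial for fixed-charge costs. For general concave costs it is NP-hard, and a deterministic algorithm needs $2^{\Omega(T)}$ cost evaluations.

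## 1 Introduction

A *supply network* $H$ is a connected directed graph with a set $F$ of $L$ *facilities* and a set $E$ of *links*, possibly parallel. It specifies a set $S$ of supply facilities, a set $D$ of demand facilities, and a set of facilities that may backlog. These sets may overlap. Each link, and the storage of each facility, has one of three types: *unlimited*, *$K$-valued* or *variable*. The last two types are called *limited*.

An *origin* is a facility with no incoming link. We say that $u$ *reaches* $v$ if there is a directed path $u\rightsquigarrow v$, possibly of length zero. We assume throughout that:

* every facility is reached by an origin and reaches a demand facility;
* an origin outside $S$ has unlimited storage.

Given a horizon $T$, form the nodes $(v,t)$ for $v\in F$ and $1\le t\le T$. The nodes of $v$ make up *row $v$*. Each link $u\to v$ gives arcs $(u,t)\to(v,t)$. Each facility has *holding arcs* $(v,t)\to(v,t+1)$ and, if it may backlog, unlimited arcs in the opposite direction. The problem CFS($H$) is

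$$
\min \sum_a c_a(x_a)\quad\text{s.t.}\quad x(\delta^+(v,t))-x(\delta^-(v,t))=b(v,t),\qquad 0\le x_a\le U_a .
$$

The supply $b(v,t)$ may be positive only if $v\in S$, or if $v$ is an origin and $t=1$. It may be negative only if $v\in D$. Unlimited arcs have infinite capacity. The $K$-valued arcs have at most $K$ distinct finite capacities among them, and variable arcs have arbitrary capacities.

Each $c_a$ is nonnegative and concave on $[0,U_a]$ and is given by a value oracle. We call it *fixed-charge* if $c_a(0)=0$ and $c_a(x)=k_a+h_ax$ for $x>0$, with $k_a,h_a\ge0$. The network $H$ and the integer $K\ge1$ are fixed, and everything else is input. Running times count arithmetic operations and oracle calls.

When $H$ is a directed path, this is the grid problem of Ahmed, He, Li and Nemhauser [1] with a fixed number of echelons. They sought the most general placements of sources, sinks and capacities that keep the problem polynomial. We answer that question for every supply network.

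Let $\mathrm{In}(v)$ be the set of facilities that reach $v$, and $\mathrm{Out}(v)$ the set that $v$ reaches. A set of facilities is a *line* if it induces a path once directions and multiplicities are ignored. A *spring* is a facility that is in $S$, has limited storage, or is the head of a limited link. A *drain* is a facility that is in $D$, has limited storage, or is the tail of a limited link. We call $H$ **tame** if the following hold.

* **(T1)** For each $d\in D$, the set $\mathrm{In}(d)$ is a line with $d$ at one end.
* **(T2)** For each $s\in S$, the set $\mathrm{Out}(s)$ is a line with $s$ at one end.
* **(T3)** Each spring that is not an origin reaches exactly one demand facility.
* **(T4)** Each $s\in S\setminus D$ that is not an origin reaches exactly one drain.
* **(T5)** No link is variable. Variable storage occurs only at origins and at facilities with a single neighbor.

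Suppose that $H$ has one origin. Let $F_0$ be the set of facilities reached neither by a spring nor by a directed cycle. The *reduction* of $H$ merges $F_0$ into a single origin, which is a demand facility if $F_0$ meets $D$. If $F_0$ is empty, the reduction is $H$. Table 1 states our results and Table 2 gives examples.

**Table 1: The classification.**

| Costs | Polynomial in $T$ when | All other networks |
|---|---|---|
| Concave | $H$ is tame | NP-hard |
| Fixed-charge | $H$ has one origin and its reduction is tame | NP-hard |

**Table 2: Examples with the single source $(r,1)$.**

| Network | Concave | Fixed-charge |
|---|---|---|
| Out-tree with unlimited storage, whose limited links are $K$-valued and each serve one demand facility | P | P |
| $r\to p\to d$ and $r\to d$, uncapacitated | NP-hard | P |
| The same, with $p\to d$ $K$-valued | NP-hard | P |
| The same, with $r\to p$ $K$-valued instead | NP-hard | NP-hard |
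| $r\to d\rightleftarrows z$, uncapacitated, $D=\{d\}$ | NP-hard | NP-hard |

The model contains the single-level problems of Wagner and Whitin [14], Florian and Klein [4] and Love [11] with concave costs. It also contains the serial chains of Zangwill [15] and van Hoesel et al. [12], and the distribution trees of Veinott [13], when the number of facilities is fixed. Erickson, Monma and Veinott [3] solved uncapacitated planar networks whose sources and sinks lie on few faces. Intermediate demands in serial chains were studied in [7, 1, 16], and a variable number of echelons in [8, 16]. Hardness was known for variable production capacities [5] and for remanufacturing [6].

The closest work is [1]. Its polynomial algorithms for serial grids all concern tame networks, and we use its dynamic program (DP) and its planarity lemma. Our first dichotomy shows that, unless P = NP, this DP solves every supply network that is polynomial for concave costs.

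The hardness proofs of [1] rely on a capacity or a second source to impose a budget, and we adapt them to (T2)–(T5). An uncapacitated single-source network has no such budget, so (T1) needs another mechanism. We arrange concave arc costs so that their total is a *convex* quadratic function of a subset sum. The algebraic identity involved is familiar from weighted completion time scheduling [10]. The construction also gives an unconditional query lower bound. The last row of Table 2 strengthens the hardness result for upward arcs in [1, Proposition 4.9] from two sources to one.

Section 2 sets up the DP. Section 3 treats concave costs and Section 4 treats fixed-charge costs. Section 5 concludes.

## 2 The DP formulation and its complexity

An arc is *free* in a flow $x$ if $0<x_a<U_a$. A feasible flow is an extreme point, or *extreme flow*, exactly when its free arcs contain no undirected cycle. A nonnegative concave function on a half-line is nondecreasing, so every feasible instance has an optimal extreme flow.

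**Proposition 2.1** (after [1, Proposition 2.1]). *Given a set $\Lambda$ containing every arc value of every extreme flow, CFS($H$) can be solved in time $T|\Lambda|^{O(|E|+L)}$.*

*Proof.* A state for period $t$ assigns values from $\Lambda$ to the at most $|E|+4L$ arcs that meet the nodes of that period. The values must respect capacities and conservation at those nodes. Consecutive states must agree on their common arcs. Charge each arc to the period of its tail. A cheapest sequence of states is then a shortest path in a layered graph. ∎

The rows of a line form a planar grid. Connectivity in a grid always ignores directions. Given disjoint node sets that cover a row, a *run* is a maximal interval of the row contained in one of the sets.

**Lemma 2.2.** *If $k$ disjoint connected sets in a grid cover its first or last row, that row has at most $2k-1$ runs.*

*Proof.* Two disjoint paths cannot join interleaved pairs of boundary nodes [1, Lemma 2.2]. The sequence of run labels therefore has no subsequence $i,j,i,j$ with $i\neq j$, and consecutive labels differ. Such a sequence on $k$ symbols has length at most $2k-1$ [2]. ∎

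## 3 CFS with concave costs

### 3.1 Polynomially solvable cases

**Theorem 3.1.** *If $H$ is tame, one can compute in polynomial time a set of size $O(T^{6L+K})$ containing all arc values of all extreme flows. Hence CFS($H$) is solvable in time polynomial in $T$.*

We begin with the shape of $H$.

**Lemma 3.2.**

1. *If $H$ has several origins, some demand facility is reached by two of them, and (T1) fails.*
2. *Under (T1), the graph underlying $H$ is a tree rooted at the unique origin $r$. There is a link from every parent to each child, and every leaf is in $D$. For $d\in D$, the set $\mathrm{In}(d)$ is the tree path from $r$ to $d$.*
3. *Under (T1)–(T3), let $s\in S\setminus D$ with $s\ne r$. Then $\mathrm{Out}(s)$ is the tree path from $s$ down to a leaf, and this leaf is its only demand facility.*

*Proof.* (1) Suppose no demand facility is reached by two origins. Then every facility is reached by exactly one, and it is the same one at both ends of each link. This contradicts connectivity. If $\mathrm{In}(d)$ is a line with end $d$, any origin in it must be the opposite end, so it contains only one origin.

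(2) Every facility $v$ lies in some line $\mathrm{In}(d)$, whose ends are $r$ and $d$. Every directed path from $r$ to $v$ stays in this line, so its sequence of facilities is unique. This defines the parent of $v$. Each link lies in some $\mathrm{In}(d)$ and hence joins a parent and a child. Each facility lies on a downward path ending in $D$, so leaves are in $D$.

(3) Since $s\notin D$, it has a child. By (T2) its parent is not in $\mathrm{Out}(s)$, and its subtree is a path. Condition (T3) gives the last assertion. ∎

For the rest of this subsection, $H$ is tame. The *slots* are $(r,1)$ and all nodes on rows of $S\cup D$. An extreme flow may split the slots among many components of its free arcs. A perturbation removes this difficulty.

**Lemma 3.3.** *For every extreme flow $f$ there are a forest $\Phi$ of arcs, a set $\Sigma$ of finite-capacity arcs disjoint from $\Phi$, and a vector $g\ge 0$ with the following properties.*

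1. *We have $f_a=U_a$ on $\Sigma$, and $f_a=0$ outside $\Phi\cup\Sigma$.*
2. *The support of $g$ is $\Phi\cup\Sigma$, and its net outflow is zero outside the slots. Except possibly at $(r,1)$, its net outflow is positive on rows of $S\setminus D$ and negative on rows of $D\setminus S$.*
3. *All slots lie in one component $Z$ of $\Phi$.*

*Proof.* Choose a directed path for each slot other than $(r,1)$. For a slot on a row of $D$, take a path to it from $(r,1)$. For any other slot, take a path from it to a row of $D$ in the same period. Give the paths positive weights that are linearly independent over $\mathbb Q$. Let $h$ be their weighted sum and $\beta$ its net outflow vector.

The values of $\beta$ at the slots other than $(r,1)$ are linearly independent over $\mathbb Q$. Hence no nonempty proper subset of the slots has $\beta$-sum zero. Fix $\Omega$ larger than $\sum|\beta|$ and than every $h_a$.

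Replace $b$ by $b+\varepsilon\beta$, and add $\varepsilon\Omega$ to each finite capacity. The flow $f+\varepsilon h$ is feasible for these data. Let $w(x)$ be the sum of $x_a$ over arcs with $f_a=0$, minus its sum over arcs with $f_a=U_a>0$. Then $f$ is the unique minimizer of $w$ for the original data. For the perturbed data, $w$ is bounded below and is minimized by an extreme flow $g^\varepsilon$.

Along some sequence $\varepsilon\to0$, the flows $g^\varepsilon$ have the same free arcs $\Phi$ and the same saturated arcs $\Sigma$. They are then affine in $\varepsilon$. Since $w(g^\varepsilon)\le w(f+\varepsilon h)$, their limit is $f$. This proves (1), and any member of the sequence serves as $g$ in (2).

Finally, sum the conservation equations over a component $W$ of $\Phi$ and compare coefficients of $\varepsilon$. The number $\beta(W)$ is an integer multiple of $\Omega$, so it is zero. Thus $W$ contains all slots or none. ∎

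**Lemma 3.4.** *Let an arc $a\in\Phi$ split the tree $Z$ into sides $X$ and $X'$. Then each row of $S\cup D$ has at most seven runs with respect to $X$ and $X'$.*

*Proof.* We repeatedly use that an unlimited arc with $g_a>0$ belongs to the forest $\Phi$.

*Case 1: row $d\in D$, when $r\notin S$.* Let $\Pi$ be the grid formed by the rows of $\mathrm{In}(d)$. Call a facility of $\mathrm{In}(d)$ *shared* if it reaches a demand facility other than $d$. Predecessors of shared facilities are shared. No arc enters $\Pi$, and arcs leave it only from shared rows. By (T3), and because $r\notin S$, no shared facility is a spring.

A node of $Z$ on a shared row, other than $(r,1)$, therefore has an incoming arc with positive $g$, and this arc is in $\Phi$. Following such arcs backward leads to $(r,1)$ within $\Pi$. So all these nodes lie in one component of the forest $Z\cap\Pi$. A component of $Z\cap\Pi$ that avoids the shared rows has no arc to the outside of $\Pi$, and so is all of $Z$.

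Thus $Z\cap\Pi$ is a subtree. Its intersections with $X$ and $X'$ are subtrees as well, and Lemma 2.2 gives at most three runs.

*Case 2: row $r$ and the rows of $D$, when $r\in S$.* By (T2), all of $H$ is a line. Its two end rows have at most three runs each.

Let $d$ be a demand facility that is not an end. Every facility of $\mathrm{In}(d)$ also reaches the leaf, so by (T3) the only spring in $\mathrm{In}(d)$ is $r$. From any node of row $d$, follow arcs with positive $g$ backward until row $r$ or the head of $a$ is reached. This path uses arcs of $\Phi-a$, so it stays on one side, and it stays in the grid of $\mathrm{In}(d)$.

In that grid, at most four components of $X$ and $X'$ therefore meet row $d$: three contain the runs of row $r$, and one contains the head of $a$. Lemma 2.2 gives at most seven runs.

*Case 3: row $s\in S\setminus D$, with $s\neq r$.* By Lemma 3.2, $\mathrm{Out}(s)$ is a line from $s$ to a leaf $d$. Row $d$ has at most three runs by the previous cases. By (T4), $d$ is the only drain on this line. From any node of row $s$, we can thus follow arcs of $\Phi-a$ forward until row $d$ or the tail of $a$ is reached. Again at most four components cover row $s$. ∎

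*Proof of Theorem 3.1.* An arc outside $\Phi$ carries $0$ or its capacity. For $a\in\Phi$, let $X$ be the component of $\Phi-a$ containing its tail. Then

$$
f_a=b(X)-U\big(\Sigma\cap\delta^+(X)\big)+U\big(\Sigma\cap\delta^-(X)\big).
$$

Either $X$ contains no slot, or Lemma 3.4 applies. In both cases there are $O(T^6)$ possibilities for the intersection of $X$ with each row of $S\cup D$. These intersections, together with the side of $(r,1)$, determine $b(X)$.

By (T5), Lemma 3.2 and our assumption on origins, every variable arc is a holding arc on a row of $S\cup D$. At most six per row cross $X$, and we enumerate which of them are in $\Sigma$. The $K$-valued arcs contribute one of $O(T^K)$ signed sums. Listing all combinations gives the required set, and Proposition 2.1 applies. ∎

### 3.2 NP-hard cases

**Theorem 3.5.** *If $H$ is not tame, CFS($H$) is NP-hard. This holds even if each cost is fixed-charge or of the form $\alpha\min\{x,\theta\}$, and the $K$-valued capacities are constant in time with at most one finite value.*

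**Theorem 3.6.** *Suppose that $H$ has one origin $r$ and violates (T1). Then CFS($H$) is NP-hard even with no finite capacities and the single source $(r,1)$. Under the same restrictions, every deterministic algorithm that finds an optimal flow makes $2^{\Omega(T)}$ oracle calls in the worst case.*

All reductions are from Partition: given positive integers $y_1,\dots,y_n$ with sum $2Y$, decide whether some subset has sum $Y$. Each construction declares some arcs *open* and gives all others a prohibitive fixed charge. Unless stated otherwise, open arcs have zero cost and infinite capacity. The supply at $(r,1)$ is chosen to balance the instance.

#### Violations of (T1)

A *fork at $d$* consists of distinct facilities $p$ and $q$, links $p\to m$ and $q\to m$, and a path $m\rightsquigarrow d$ that avoids $p$ and $q$. A *loop at $d$* consists of a simple path $q\to u\to v\rightsquigarrow w\rightsquigarrow d$ with $v\neq w$, and a link $w\to u$. We allow $m=d$ and $w=d$.

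**Lemma 3.7.** *If $H$ has one origin and (T1) fails at $d$, there is a fork or a loop at $d$.*

*Proof.* Take a spanning tree of $\mathrm{In}(d)$ directed toward $d$. If it branches, it contains a fork. Otherwise it is a path, which must start at $r$, and some link joins two nonconsecutive facilities of this path. If the link points toward $d$, it gives a fork. If it points backward, its head is not $r$ and so has a predecessor $q$ on the path. This gives a loop. ∎

**The discount gadget.** Put $\Delta=4Y$. The gadget has a source $O$ and a *main path*

$$
O\to A_1\to B_1\to A_2\to\dots\to A_n\to B_n .
$$

For each $i$ it has a sink $C_i$ with demand $y_i$ and a sink $J_i$ with demand $\Delta$. The further arcs and all nonzero costs are as follows, where $M$ is large.

| Arc | Cost of a flow $x>0$ |
|---|---|
| $A_i\to B_i$ | $2y_i\min\{x,(n-i+1)\Delta\}$ |
| $A_i\to C_i$ | $2M+2y_i\Delta+y_i^2-2Yy_i$ |
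| $O\to C_i$ | $Mx/y_i$ |
| $C_i\to J_i$ | $0$ |
| $B_i\to J_i$ | $M$ |

**Lemma 3.8.** *For a suitable $M$ of polynomial length, the optimal cost of the gadget is a computable constant plus*

$$
\min_{\sigma\in\{0,1\}^n}\Big(\sum_i\sigma_iy_i-Y\Big)^2 .
$$

*Proof.* In an extreme flow each node is fed by at most one arc. There are four patterns at index $i$.

| $C_i$ fed from | $J_i$ fed from | Terms in $M$ | |
|---|---|---|---|
| $A_i$ | $C_i$ | $2M$ | set $\sigma_i=1$ |
| $O$ | $B_i$ | $2M$ | set $\sigma_i=0$ |
| $A_i$ | $B_i$ | $3M$ | |
| $O$ | $C_i$ | at least $3M$ | |

The remaining terms are nonnegative. Take $M$ larger than an upper bound on their total. Then only the first two patterns occur in an optimal extreme flow.

Put $X_i=\sum_{j>i}\sigma_jy_j\le\Delta$. The arc $A_i\to B_i$ carries $(n-i)\Delta+X_i+(1-\sigma_i)\Delta$, so it costs

$$
2y_i(n-i+1)\Delta+2\sigma_iy_i(X_i-\Delta).
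$$

Up to a constant, the total cost is therefore

$$
\sum_i\sigma_i\,(2y_iX_i+y_i^2-2Yy_i)=X_0^2-2YX_0=(X_0-Y)^2-Y^2. \tag{1}
$$

∎

*Proof of Theorem 3.6.* We embed the gadget with $T=O(n)$. Its arcs become internally disjoint paths, and each path bears its cost on its first arc. The source $O$ becomes a zero-cost tree directed away from $(r,1)$. This tree contains row $q$. In period 1 it also reaches the facility where the main path begins with a holding arc. The later periods are divided into $n$ rounds, and we number periods within a round.

Given a fork, a round has three periods and the main path is row $p$. Set

$$
A_i=(p,1),\quad B_i=(p,3),\quad C_i=(d,2),\quad J_i=(d,3).
$$

Open $p\to m\rightsquigarrow d$ in periods 1 and 3, and $q\to m\rightsquigarrow d$ in period 2. Open the two holding arcs of $d$ inside the round.

Given a loop, a round has five periods and the main path begins at $v$. The paths move as follows, using holding arcs between periods.

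| Period | Main path | Path $O\to C_i$ | Other paths |
|---|---|---|---|
| 1 | $v\rightsquigarrow w$ | $q\to u$ | |
| 2 | waits at $w$ | $u\to v$ | |
| 3 | $w\to u$; $A_i=(w,3)$ | waits at $v$ | $A_i\rightsquigarrow(d,3)\to C_i$ |
| 4 | waits at $u$ | $v\rightsquigarrow d$; $C_i=(d,4)$ | $C_i\to J_i$ |
| 5 | $u\to v$; $B_i=(v,5)$ | | $B_i\rightsquigarrow J_i=(d,5)$ |

In both embeddings all sinks are on row $d$. NP-hardness follows from Lemmas 3.7 and 3.8.

For the query bound, take $y_i=2^{i-1}$. Then $X_0$ takes every integer value from $0$ to $2Y=2^n-1$. Reduce the charge on $A_i\to C_i$ by $2Yy_i$. Give the arc $O\to A_1$, which carries $n\Delta+X_0$, a cost $\varphi$ with

$$
\varphi(n\Delta+k)=4Y(n\Delta+k)-k^2\qquad(k=0,\dots,2Y).
$$

Set $\varphi(0)=0$, interpolate linearly, and keep $\varphi$ constant beyond the last point. This function is nondecreasing and concave. Enlarge $M$ to dominate it. By (1), all $2^n$ choices of $\sigma$ are now optimal.

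Let $0<k<2Y$. The slope of $\varphi$ drops by $2$ at $n\Delta+k$, so we may lower its value there by $1/2$ and keep it nondecreasing and concave. This lowers the optimum. It changes $\varphi$ only on the open interval of radius one around $n\Delta+k$.

Run the algorithm on $\varphi$. Each of these $2^n-2$ intervals must contain a query point or the returned flow value on this arc. Otherwise the algorithm returns the same flow for the corresponding modified instance, where that flow is not optimal. A point lies in at most two intervals, so at least $2^{n-1}-2$ queries are made. ∎

#### The remaining violations

We use a knapsack argument of the kind found in [5, 1]. We may assume that $y_i\le Y$ for all $i$.

**Lemma 3.9.** *Suppose that open arcs $e_1,\dots,e_n$ have the following properties.*

1. *Every feasible flow on the open arcs has $x(e_i)\le y_i$ for all $i$, and $\sum_i x(e_i)\ge Y$.*
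2. *Whenever $\sum_{i\in I}y_i=Y$, some such flow has $x(e_i)=0$ for all $i\notin I$.*

*Give $e_i$ the fixed charge $y_i$. Then the optimum is at most $Y$ exactly when the Partition instance is solvable.*

*Proof.* If a flow on the open arcs uses $e_i$ exactly for $i\in I$, it costs $\sum_{i\in I}y_i\ge\sum_i x(e_i)\ge Y$. Property (2) gives the converse. ∎

Two of our constructions need a *dose* of size $\gamma$ at a spring $v$. It takes two periods and leaves at most $\gamma$ units on the holding arc of $v$ out of the second period. It can always leave exactly $\gamma$.

* If $v\in S$, put supply $\gamma$ at $v$ in the second period.
* Otherwise, if $v$ has limited storage, give that storage capacity $\gamma$. Open a path $r\rightsquigarrow v$ in the second period.
* Otherwise some link $v'\to v$ is limited. Give it capacity $\gamma$. Open a path $r\rightsquigarrow v'$ in the first period, hold at $v'$, and open the link in the second period.

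In the last two cases $v\ne r$, and the dose draws on stock held at $r$.

*Proof of Theorem 3.5.* Each construction has one round for each $i$, with loading periods before the rounds and delivery periods after them. A *rail* is a row whose holding arcs are open from the time it is first loaded until it is last used.

*Several origins.* By Lemma 3.2, two origins reach some $d\in D$. Give each of them supply $Y$ in period 1 and make both rows rails. In round $i$, put demand $y_i$ at $d$ and open a path to it from each origin. Let $e_i$ be the first arc of the path from the second origin. Lemma 3.9 applies.

By Theorem 3.6 we may now assume (T1), so Lemma 3.2(2) holds.

*(T2) fails at $s$.* The subtree $\mathrm{Out}(s)$ branches when viewed from $s$. So there are links $m\to p$ and $m\to q$ with $p\ne q$, and a path $s\rightsquigarrow m$ that avoids $p$ and $q$. Make $p$ and $q$ rails. In round $i$, put supply $y_i$ at $s$, open this path and both links, and let $e_i$ be the link to $p$.

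A shortest path from $\{p,q\}$ to $D$ starts at one of the two and avoids the other. Empty that rail along this path into a demand of $Y$. In the next period, empty the other rail into a demand of $Y$. Then $x(e_i)\le y_i$ and $\sum_i x(e_i)=Y$, and every such split is feasible.

*(T3) fails at $v$.* Choose $d,d'\in D$ reached by $v$, with $d'\notin\mathrm{In}(d)$. A path from $v$ to $d'$ leaves $\mathrm{In}(d)$ by some link $u\to w$ and never returns. Make $r$ and $w$ rails, and put $\gamma=2Y$. Round $i$ has five periods.

* In periods 1 and 2, give $v$ a dose of size $\gamma$.
* In period 3, open $v\rightsquigarrow u\to w$, and hold at $u$.
* In period 4, open $u\rightsquigarrow d$, and hold at $d$.
* In period 5, put demand $y_i$ at $d$, and open $r\rightsquigarrow d$ with first arc $e_i$.

Finally, empty rail $w$ into a demand of $n\gamma-Y$ at $d'$. In round $i$ this rail receives at most $\gamma-(y_i-x(e_i))$, so $\sum_i x(e_i)\ge Y$. For property (2), use full doses, and take $y_i$ from the dose exactly when $i\notin I$.

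*(T4) fails at $s$, while (T2) and (T3) hold.* By Lemma 3.2(3), $\mathrm{Out}(s)$ is a tree path ending at a leaf $d$. It contains a facility $v\ne d$ that has limited storage or a limited link $v\to v'$. Give that storage or link capacity $\gamma=2Y$. Let $p$ be the parent of $s$. Make $p$ and $d$ rails, and load $p$ with the origin's initial supply $n\gamma-Y$. Round $i$ has four periods.

* In period 1, put supply $y_i$ at $s$, open $s\rightsquigarrow d$ with first arc $e_i$, and hold at $s$.
* In period 2, open $p\to s\rightsquigarrow v$, and hold at $v$.
* In the storage case, open $v\rightsquigarrow d$ in period 3. In the link case, open $v\to v'$ in period 3, hold at $v'$, and open $v'\rightsquigarrow d$ in period 4.

Put a final demand of $n\gamma+Y$ at $d$. The load of $p$, together with $\sum_i(y_i-x(e_i))$, must pass through $n$ arcs of capacity $\gamma$. Hence $\sum_i x(e_i)\ge Y$. For property (2), let $p$ send $\gamma$ when $i\in I$ and $\gamma-y_i$ otherwise.

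*(T5) fails.* Either some link $u\to w$ is variable, or some facility $v$ with parent $u$ and child $w$ has variable storage. Make $u$ and $w$ rails. Load $u$ with $Y$, and at the end empty $w$ into a demand of $Y$. In round $i$, open a single route from rail $u$ to rail $w$ through a variable arc $e_i$ of capacity $y_i$. Lemma 3.9 applies once more. ∎

## 4 CFS with fixed-charge costs

### 4.1 Polynomially solvable cases

With fixed-charge costs, the DP need not know how much stock is held on the rows of $F_0$. It is enough to know the unit price of that stock, in the spirit of the facility location formulation of lot-sizing [9]. We use prices on $F_0$ and quantities elsewhere.

**Theorem 4.1.** *If $H$ has one origin and its reduction $H'$ is tame, then CFS($H$) with fixed-charge costs is solvable in time polynomial in $T$.*

*Proof.* By Theorem 3.1 we may assume that $F_0\neq\emptyset$. Then $r\in F_0$, no link enters $F_0$, and $F_0$ induces an acyclic network. Call a node *upper* if its facility is in $F_0$, and an arc upper if its head is upper. All other nodes and arcs are *lower*.

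Let $f$ be an extreme flow. Upper arcs are unlimited, and $(r,1)$ is the only upper source. The upper arcs with positive flow therefore form a tree directed away from $(r,1)$.

Define a flow $f'$ for $H'$ as follows. Keep the values on lower arcs. Move each upper demand to the origin's row in the same period. Let the holding arcs of that row carry the total that is withdrawn later.

A cycle of free arcs in $f'$ either avoids the origin's row, or contains a path of lower arcs with both ends on that row. In the second case the upper tree closes that path into a cycle of free arcs of $f$. Both cases are impossible, so $f'$ is extreme. Theorem 3.1 now gives a polynomial list $\Lambda$ of possible values for the lower arcs.

The *price* of a node in the upper tree is the sum of the slopes $h_a$ on its path from $(r,1)$. A simple upper path uses fewer than $L$ link arcs, and it is determined by these arcs and its last node. Each upper node thus has a polynomial list of possible prices.

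Modify the states in Proposition 2.1. Each lower arc receives a value from $\Lambda$. Each upper node is marked used or unused. The node $(r,1)$ is used and has price zero. Every other used node receives a price from its list and an incoming *parent arc*. We require that:

* the tail of a parent arc $a$ is used, and the price increases by $h_a$ along it;
* no two nodes are parents of each other;
* an unused node has no demand and sends nothing along lower arcs;
* lower arcs satisfy their capacities, and lower nodes satisfy conservation.

Charge $c_a(x_a)$ for each lower arc and $k_a$ for each parent arc. Charge each used node its price times the sum of its demand and its flow on lower arcs. Every constraint involves at most two consecutive periods, so this is again a shortest path problem of polynomial size.

The only directed cycles of upper arcs consist of a holding arc and its opposite backlog arc. Hence the parent arcs of any solution form a tree rooted at $(r,1)$. Routing along this tree gives a feasible flow whose cost is at most the amount charged. Conversely, every extreme flow is represented at exactly its cost. ∎

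### 4.2 NP-hard cases

**Theorem 4.2.** *If $H$ has several origins, or if its reduction is not tame, then CFS($H$) with fixed-charge costs is NP-hard.*

We need a counterpart of the discount gadget in which a choice of route replaces the breakpoint.

**The setup gadget.** Take a main path $O\to A_1\to B_1\to\dots\to B_n\to A_{n+1}$, with demand $1$ at $A_{n+1}$. For each $i\le n$, add a transshipment node $J_i$ and a sink $C_i$ with demand $y_i$. The further arcs and all nonzero costs are as follows.

| Arc | Cost of a flow $x>0$ |
|---|---|
| $A_i\to B_i$ | $M$ |
| $A_i\to J_i$ | $2M+y_i^2$ |
| $J_i\to B_i$ | $2y_ix$ |
| $J_i\to C_i$ | $0$ |
| $O\to C_i$ | $M+2y_i(Y+1)$ |

In an extreme flow, $J_i$ feeds both of $B_i$ and $C_i$ (set $\sigma_i=1$), neither of them (set $\sigma_i=0$), or exactly one. The terms in $M$ total $2M$ in the first two cases and $3M$ in the third. For large $M$, the third case does not occur in an optimum.

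When $\sigma_i=1$, the arc $J_i\to B_i$ carries $1+X_i$. Up to a constant, the total cost is

$$
\sum_i\sigma_i\big(y_i^2+2y_i(1+X_i)-2y_i(Y+1)\big),
$$

which is the expression in (1). Embedding this gadget therefore proves NP-hardness.

*Proof of Theorem 4.2.* The construction for several origins uses only fixed charges. So assume that there is one origin.

It suffices to prove hardness for $H'$, using instances with no demand or backlog on the origin's row. Indeed, $H$ simulates that row if we open all links inside $F_0$ at zero cost and let only $r$ hold stock among the facilities of $F_0$. We now work in $H'$, where every facility other than the origin is reached by a spring or a directed cycle.

If (T1) holds, the constructions for (T2)–(T5) apply, and they use only fixed charges. Otherwise Lemma 3.7 gives a loop or a fork at some $d\in D$. In a fork, at least one of $p$ and $q$ is not the origin. Three cases remain.

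*Case 1: a loop.* Use the main path and the path from $O$ in the five-period schedule of Section 3.2. Omit the other paths and add a sixth period. Set

$$
A_i=(u,5),\quad J_i=(v,5),\quad B_i=(v,6),\quad C_i=(d,5).
$$

Realize $A_i\to B_i$ through $(u,6)$, and $J_i\to B_i$ by a holding arc. Realize $J_i\to C_i$ by $v\rightsquigarrow d$ in period 5. Extend the path from $O$ by the holding arc from $(d,4)$ to $C_i$. After the last round, one further period takes the main path to row $d$. This embeds the setup gadget.

*Case 2: a fork, where a spring $v$ reaches $\{p,q\}$.* By symmetry, let a shortest path from $v$ to $\{p,q\}$ end at $p$. It avoids $q$.

In period 1, open $r\rightsquigarrow q$ and start a rail at $q$. Next give $v$ a dose of size $Y$, letting $r$ hold stock until then if the dose requires it. Send the dose along the chosen path to a rail at $p$.

In round $i$, put demand $y_i$ at $d$, open the fork, and let $e_i$ be the link $q\to m$. Rail $p$ holds at most $Y$, and both rails can be loaded with exactly $Y$. Lemma 3.9 applies.

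*Case 3: a fork, where a directed cycle reaches $\{p,q\}$.* We claim that there are a directed cycle $\Gamma$, a facility $q^*\notin\Gamma$, and paths $R_1$ and $R_2$ such that:

* $R_1$ leads from $\Gamma$ to $d$ and avoids $q^*$;
* $R_2$ leads from $q^*$ to $d$ and avoids some $z\in\Gamma$.

Choose $\Gamma$ at minimum distance from $\{p,q\}$.

Suppose first that $\Gamma$ contains both $p$ and $q$. By symmetry, let a shortest path from $r$ to $\{p,q\}$ end at $q$. Continuing through $m$ shows that $r$ reaches $d$ while avoiding $p$. Take $q^*=r$ and $z=p$. Since $r$ has no incoming link, it lies neither on $\Gamma$ nor on any path from $\Gamma$.

Otherwise we may assume that $q\notin\Gamma$, and that a shortest path from $\Gamma$ to $\{p,q\}$ ends at $p$. Take $q^*=q$. Continuing that path through $m$ gives a walk containing a suitable $R_1$. Let $R_2$ be $q\to m\rightsquigarrow d$. If $R_2$ contained all of $\Gamma$, then $p$ would reach $\Gamma$ and be reached by it, so $p$ would lie on a cycle. Minimality would give $p\in\Gamma$, although $R_2$ avoids $p$. This proves the claim.

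Shorten $R_1$ so that it meets $\Gamma$ only in its first facility $w$. The tree representing $O$ contains row $q^*$, and the main path waits at $z$ between rounds.

If $w\ne z$, use rounds of three periods with

$$
A_i=(z,1),\quad J_i=(w,2),\quad B_i=(z,2),\quad C_i=(d,3).
$$

The arc $A_i\to B_i$ is a holding arc. The route through $J_i$ follows $\Gamma$ from $z$ to $w$ in period 1, holds at $w$, and follows $\Gamma$ on to $z$ in period 2. The path $J_i\to C_i$ follows $R_1$ in period 2 and then holds at $d$. The path $O\to C_i$ is $R_2$ in period 3.

If $w=z$, then $d\notin\Gamma$, since $d$ lies on both $R_1$ and $R_2$. Use rounds of four periods with

$$
A_i=(z,1),\quad J_i=(z,2),\quad B_i=(z,3),\quad C_i=(d,4).
$$

The route through $J_i$ stays on row $z$. The path $A_i\to B_i$ moves to the next facility of $\Gamma$ in period 1, waits there, and completes the cycle in period 3. The path $J_i\to C_i$ follows $R_1$ in period 2 and then holds at $d$. The path $O\to C_i$ is $R_2$ in period 4.

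In both situations the choice of $q^*$, $z$ and $w$ makes the paths internally disjoint. The first and last periods are arranged as in Case 1. This embeds the setup gadget and completes the proof. ∎

## 5 Conclusions

Under the two assumptions of Section 1, every fixed supply network is either polynomial or NP-hard, both for concave costs and for fixed-charge costs. Which case occurs can be read from the network by reachability tests. For concave costs, enumerating the arc values of extreme flows as in [1] solves all the polynomial cases unless P = NP. For fixed-charge costs, the only further ingredient needed is to track prices on the rows of $F_0$.

Our reductions give weak NP-hardness, and the exponents of our algorithms grow with the network. The question in [1] about a variable number of echelons is therefore not addressed here. We also do not classify networks with lead times or with facilities that cannot hold stock, and restricted cost structures such as linear holding costs may admit further polynomial cases.
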